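# The Tail Index of Multivariate Least Trimmed Squares and Other Equivariant Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one response and heavy-tailed errors, the tail behavior of a regression estimator is closely tied to its breakdown point. We show that this link fails for $q\ge2$ responses. The design is fixed and in general position, with $n$ observations and $p$ carriers, and the error density is of order $(1+\|u\|)^{-\nu-q}$. The multivariate least trimmed squares estimator with subset size $h$ has no moment of order $\nu+h-p-q+1$. We find its exact tail index when $h\ge(n+p)/2$ and $n-h$ is not too small. We then bound the tail index of every regression and affine equivariant estimator, and construct estimators that attain the bound asymptotically. If first $n\to\infty$ and then $\nu+q\to\infty$, the best tail index is equivalent to $n\min(\nu,2\sqrt{\nu+q})$ for $\nu+q\le(q+1)^2$, and to $n\{q+1+(\nu+q)/(q+1)\}$ otherwise.

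*Keywords:* Multivariate Regression, Least Trimmed Squares, Tail Behavior, Breakdown Point, Affine Equivariance.

## 1 Introduction

We study the linear model
$$Y=X\mathcal B+E,$$
where $X$ is an $n\times p$ design with rows $x_i^\top$, and the rows $\varepsilon_i^\top$ of $E$ are i.i.d. in $\mathbb R^q$. Agulló, Croux and Van Aelst (2002) proposed the multivariate least trimmed squares (MLTS) estimator of $\mathcal B$. For continuous data and $q>1$ they showed that it takes $\min(n-h+1,\,h-p-q+1)$ outliers to break it down.

Their proof has a feature that is absent when $q=1$. The bound on the contaminated estimate, their (11.16), depends on how close the good data are to a hyperplane. This does not affect the breakdown point, where the good data are held fixed. In a random sample, however, the good data are sometimes nearly flat. We therefore ask how many finite moments the MLTS has under heavy-tailed errors, and how many an equivariant estimator can have.

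Jurečková (1981) introduced a finite-sample measure of tail performance. He, Jurečková, Koenker and Portnoy (1990) showed that in univariate regression with heavy-tailed errors it is essentially the same as the breakdown point. For errors with tail index $\nu$, a high breakdown estimator should thus have about $\nu n/2$ moments. Related connections for multivariate location are given by Lopuhaä and Rousseeuw (1991) and by Zuo (2003), who treats monotone estimators and estimators based on halfspace depth.

Chen and Cherapanamjeri (2023) proved that affine equivariance has a price in mean estimation, including a barrier at contamination level $1/(q+1)$. Their lower bounds are worst cases over classes of distributions. Ours hold at each single distribution of a regular type, such as the multivariate $t$. To our knowledge, neither the tail index of the MLTS nor the best equivariant tail index has been determined before.

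Section 2 fixes the setting. Section 3 gives the tail index of the MLTS, which is less than $\nu+n$. In Section 4 we bound the tail index of all equivariant estimators, and in Section 5 we show that the bound is asymptotically attained. Section 6 gives a numerical example and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Definitions and assumptions

Throughout, $n\ge p+q$, the design is fixed, and any $p$ of its rows are linearly independent. The errors have a density $f$ such that, for some $\nu,c_1,c_2>0$,
$$c_1(1+\|u\|)^{-N}\le f(u)\le c_2(1+\|u\|)^{-N},\qquad N=\nu+q. \tag{2.1}$$
This covers the multivariate $t_\nu$ distribution with any scatter matrix. Symmetry is not required.

A subscript $J$ selects the rows of a matrix with indices in $J$, and matrix norms are operator norms. We call $Y$ *generic* if $\det(X,Y)_J\ne0$ whenever $\#J=p+q$. This holds almost surely. The *orbit* of $Y$ consists of the matrices $YA+XG$ with $A$ invertible and $G\in\mathbb R^{p\times q}$. An estimator is a measurable function of generic $Y$, and it is *equivariant* if
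$$T(YA+XG)=T(Y)A+G.$$

**Definition 1.** *The tail index of $T$ is*
$$\kappa(T)=\sup\{\omega\ge0:\ \mathbb E\|T-\mathcal B\|^\omega<\infty\}.$$
*We write $\kappa_n^*$ for the supremum of $\kappa(T)$ over all equivariant $T$.*

Let $p+q\le h\le n$. For a set $H$ of $h$ indices, let $\hat\Sigma(H)$ be the average of the outer products of the residuals from the least squares fit to $H$. The MLTS is the least squares fit to a set $\hat H$ that minimizes $\det\hat\Sigma(H)$. As in Proposition 1 of Agulló et al., the residuals are not recentered, which makes no difference in a model with intercept. Put
$$D(H)=\max\{|\det(X,E)_J|:\ J\subset H,\ \#J=p+q\}.$$
The Gram determinant of $(X,E)_H$ equals $\det(X_H^\top X_H)\det(h\hat\Sigma(H))$. Hence, by the Cauchy–Binet formula,
$$c\,D(H)^2\le\det\hat\Sigma(H)\le C\,D(H)^2. \tag{2.2}$$
Here and below, $c$ and $C$ are positive constants that do not depend on the responses.

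## 3 The tail index of the MLTS

Define
$$\beta=h-p-q+1,\qquad \gamma=\frac{\nu(n-h)}q+\frac{(q-1)(\nu+q-1)}2 .$$

**Theorem 1.** *Let $q\ge2$ and $\kappa_0=\nu+\min(\beta,\gamma)$.*

*(i) For large $t$ we have $P(\|\hat{\mathcal B}_{MLTS}-\mathcal B\|>t)\ge ct^{-\kappa_0}$. In particular, the moment of order $\kappa_0$ is infinite.*

*(ii) If $h\ge(n+p)/2$ and*
$$\nu(n-h)\ge q(q-1)(\nu+q+3)/2, \tag{3.1}$$
*then $\kappa(\hat{\mathcal B}_{MLTS})=\kappa_0$.*

The first condition in (ii) holds for the subset sizes recommended by Agulló et al. For $q=2$, condition (3.1) reads $n-h\ge1+5/\nu$. With an intercept only, the theorem concerns the raw minimum covariance determinant location estimator.

The two terms in the minimum come from two mechanisms.

- One error has size $t$, and $h$ observations, including this one, lie very close to a hyperplane. The small eigenvalue of their residual scatter offsets the large one. This has probability of order $t^{-\nu-\beta}$.
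- There are $q$ nearly collinear errors, of sizes $t,t^{1-1/q},\dots,t^{1/q}$, and $n-h$ further errors of size $t^{1/q}$ in general directions. It is then cheaper to keep the largest error than to discard it. This has probability of order $t^{-\nu-\gamma}$.

**Remark 1.** Neither phenomenon occurs for $q=1$. The proof shows that $\kappa(\hat{\mathcal B}_{LTS})\ge\nu(n-h+1)$ for $h\ge(n+p)/2$, in line with He et al. (1990). Applying LTS to each response separately therefore gives at least this tail index, but the resulting estimator is not equivariant.

## 4 A bound for all equivariant estimators

Part of the loss in Theorem 1 cannot be avoided.

**Theorem 2.** *Every equivariant estimator satisfies $\kappa(T)\le n\nu$ and*
$$\kappa(T)\le (k-2)n+(\nu+q)\Big\lceil\frac{n-p+1}k\Big\rceil\qquad\text{for }k=2,\dots,q+1. \tag{4.1}$$

The proof places the observations in $k$ clusters at the vertices of a simplex, any one of which may be the outlying cluster. More clusters need fewer outliers, but a more special configuration. For $k=2$ this is the classical splitting argument for the breakdown point (Rousseeuw and Leroy 1987). A simplex with $q+1$ vertices is used by Chen and Cherapanamjeri (2023).

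Balancing the two terms of (4.1) suggests the following quantity. For $q\ge2$ let
$$K=K(\nu,q)=\begin{cases}\min\big(\nu,\ 2\sqrt{\nu+q}\big)&\text{if }\nu+q\le(q+1)^2,\\[1mm] q+1+\dfrac{\nu+q}{q+1}&\text{otherwise.}\end{cases}$$
In both cases $K\le\nu$ and $K/N\le2/\sqrt q$.

## 5 Attaining the bound

**Theorem 3.** *(i) There is an equivariant estimator, not depending on $f$, with*
$$\kappa(T)\ge\nu\Big\lceil\frac{n-p+1}{q+1}\Big\rceil .$$

*(ii) Let $0<\eta\le1/100$, $q\ge4p^2\eta^{-8}$ and $\nu>0$. For every $n\ge n_0(p,q,\nu,\eta)$ there is an equivariant estimator, depending on $f$ only through $\nu$, with $\kappa(T)\ge(1-41\eta)nK$.*

For location, the bound in (i) also follows from the halfspace depth of the Tukey median (Donoho and Gasko 1992, Zuo 2003). Combining Theorems 2 and 3 gives our main conclusion.

**Corollary 1.** *Fix $p$, let $q\ge2$, and take any sequence of designs as in Section 2. There are numbers $\pi_p(\nu,q)$, bounded away from zero and tending to $1$ as $\nu+q\to\infty$, such that*
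$$\pi_p(\nu,q)\,K\le\liminf_{n\to\infty}\frac{\kappa_n^*}n\le\limsup_{n\to\infty}\frac{\kappa^*_n}n\le K .$$
*Moreover, for fixed $n$, $p$ and $q$, we have $\kappa_n^*/\nu\to\lceil(n-p+1)/(q+1)\rceil$ as $\nu\to\infty$.*

For many responses there are thus three regimes. Up to $\nu\approx2\sqrt q$, the best estimator has almost $n\nu$ moments. From there to $\nu\approx q^2$, it has about $2n\sqrt{\nu+q}$. For $\nu$ much larger than $q^2$ it has about $n\nu/(q+1)$, however high its breakdown point may be.

Both estimators in Theorem 3 come from one construction. Each matrix in the orbit of $Y$ is a candidate for the error matrix. We give each candidate a tolerance $\Psi$, and look for a fit that is within this tolerance of all candidates at once. Write $r_i=r_i(Y)=1+\|y_i\|$.

**Lemma 1.** *Let $\Psi\ge1$ be a measurable function of generic matrices, continuous on each orbit, such that $r_i(Y)\le\Psi(Y)$ for at least $p+q$ indices $i$. Suppose that there is a constant $C_0$ such that*
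$$\sum_{j=1}^{q+1}E_j\alpha_j=Xg\quad\Longrightarrow\quad\|g\|\le C_0\max_j\|\alpha_j\|\Psi(E_j) \tag{5.1}$$
*for all $E_1,\dots,E_{q+1}$ in a common orbit and all $\alpha_j\in\mathbb R^q$, $g\in\mathbb R^p$. Then*
$$\mathcal C(Y)=\{B:\ \|BA+G\|\le3C_0\Psi(YA+XG)\text{ for all invertible }A\text{ and all }G\}$$
*is a convex body. Its centroid $T(Y)$ is an equivariant estimator, and $\|T(Y)-\mathcal B\|\le3C_0\Psi(E)$.*

The idea of taking the centroid of an intersection of convex constraints comes from the median of Chen and Cherapanamjeri (2023). The proof uses a basis of nearly maximal volume, as in Auerbach's lemma.

For Theorem 3(i), $\Psi$ is an order statistic of the $r_i$. For (ii), the tolerance must measure flatness as well as size. A *frame* for $Y$ is a set $R$ of indices together with, for each $i\in R$, a set $J(i)$ of $p+q$ indices outside $R$. We require that $(x_i,y_i)$ be a linear combination of the $(x_l,y_l)$, $l\in J(i)$, with coefficients in $[-1,1]$. The empty frame is allowed, and all matrices in an orbit have the same frames. Define
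$$\Phi(Y)=\max_{\text{frames}}\ \prod_{i=1}^n r_i^\nu\ \prod_{i\in R}\frac{r_i^q}{|\det(X,Y)_{J(i)}|}.$$

**Lemma 2.** *For $0<\theta<1$ we have $\mathbb E\,\Phi(E)^\theta<\infty$.*

**Lemma 3.** *Under the assumptions of Theorem 3(ii), the function $\Psi=\Phi^{1/((1-41\eta)nK)}$ satisfies the conditions of Lemma 1.*

## 6 Example

Take $n=100$ and $p=q=3$, as in the simulations of Agulló et al., and let $h=53$. It takes 48 outliers to break down the MLTS, and (3.1) holds for $\nu\ge1$. Table 1 evaluates the preceding formulas.

Table 1: Tail indices for $n=100$, $p=q=3$ and $h=53$.

| | $\nu=1$ | $\nu=3$ | $\nu=10$ | $\nu=30$ |
|---|---|---|---|---|
| MLTS, exact | $59/3$ | 51 | 58 | 78 |
| Estimator of Theorem 3(i), at least | 25 | 75 | 250 | 750 |
| Any equivariant estimator, at most | 100 | 294 | 525 | 1025 |
| Coordinatewise LTS, at least | 48 | 144 | 480 | 1440 |

The MLTS gains little from lighter error tails. At $\nu=30$, no equivariant estimator matches coordinatewise LTS. All entries exceed 2, so the MLTS has a finite variance in these cases, and the differences concern the far tail.

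## 7 Conclusions

With several responses, the breakdown point of an equivariant estimator does not determine its tail behavior. We have found the tail index of the MLTS under the conditions of Theorem 1(ii), and the best equivariant tail index in the limits of Corollary 1.

Several questions remain. For fixed $\nu$ and $q$ our bounds on $\kappa_n^*/n$ agree only up to a bounded factor, and the threshold on $q$ in Theorem 3(ii) is very large. The estimators of Section 5 establish what is attainable, and we make no claim about their efficiency or computation. The reweighted MLTS is subject to Theorem 2, but we have not determined its tail index.

## 8 Appendix

By equivariance we take $\mathcal B=0$ throughout.

**Proof of Theorem 1(i).** Let $H=\{1,\dots,h\}$ and $m=n-h$. We condition on $\varepsilon_1$. Since $D$ and the bounds (2.1) are rotation invariant, we may take $\varepsilon_1=\|\varepsilon_1\|e_1$, where $e_1,\dots,e_q$ are the coordinate vectors.

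We construct two events. On each, all other errors are $o(\|\varepsilon_1\|)$, and $D(H)/D(S)$ is as small as we wish for every $h$-subset $S$ not containing 1. Then $1\in\hat H$ by (2.2). Since $x_1\ne0$, it follows that $\|\hat{\mathcal B}_{MLTS}\|\ge c\|\varepsilon_1\|$.

*First event.* Let $t\le\|\varepsilon_1\|\le2t$. Let $M$ consist of rows $2,\dots,h$ of $X$ and of the columns $2,\dots,q-1$ of $E$. Choose reference values of $\varepsilon_2,\dots,\varepsilon_n$, with last coordinate zero for $i\le h$, such that $M$ has rank $p+q-2$ and $D(S)>0$ for all $S\not\ni1$.

Such values exist, because each requirement says that a nonzero polynomial does not vanish. To see this for $D(S)$, give the error $e_q$ to an index in $S\setminus H$, the errors $e_1,\dots,e_{q-1}$ to $q-1$ other indices in $S$, and the error $0$ to $p$ more.

Let the entries vary in a small fixed neighborhood of the reference values. Require in addition that rows $2,\dots,h$ of the last column of $E$ have the form $M\phi+\delta$, with $\|\phi\|\le\eta$ and $\|\delta\|\le\eta/t$. For fixed small $\eta$, the conditional probability of this event is at least
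$$c\,t^{-(h-1)+(p+q-2)}=c\,t^{-\beta}.$$
On it, $D(S)$ is bounded below independently of $\eta$. Subtract the combination of columns given by $\phi$ from the last column. The result is $O(\eta)$ in row 1 and at most $\eta/t$ in rows $2,\dots,h$. The only unbounded entry of the matrix is in row 1, so $D(H)\le C\eta$. The event has probability at least $ct^{-\nu-\beta}$.

*Second event.* Let $u=t^{1/q}$ and $\eta t\le\|\varepsilon_1\|\le2\eta t$. Write
$$\varepsilon_j=\operatorname{diag}(u^{q+1-j},1,\dots,1)\,\xi_j\quad(2\le j\le q),\qquad \varepsilon_i=\xi_i\quad(q<i\le h),\qquad \varepsilon_i=u\xi_i\quad(i>h).$$
For bounded $\xi$, only the first column of $E_H$ is unbounded. Hence $D(H)\le C(\eta u^q+u^{q-1})$.

Let $S\not\ni1$ contain $l\ge1$ indices outside $H$. We claim that some maximal minor of $(X,E)_S$, viewed as a polynomial in $u$ and $\xi$, has degree at least $q$ in $u$. If $l\ge q$, set $\xi=e_1,\dots,e_q$ at $q$ of the outside indices and $\xi=0$ at $p$ other indices of $S$.

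If $l<q$, then $S$ contains some $j\in\{2,\dots,l+1\}$. Set $\xi_j=e_1$, and set $\xi=e_2,\dots,e_{l+1}$ at the outside indices. Set $\xi=e_{l+2},\dots,e_q$ at $q-l-1$ further indices of $S$, and $\xi=0$ at $p$ more. The minor is a nonzero multiple of $u^{q+1-j+l}$, which proves the claim.

Restrict $\xi$ to a closed ball on which none of these finitely many leading coefficients vanishes. Then $D(S)\ge cu^q$ for large $u$, with $c$ independent of $\eta$. For fixed small $\eta$, the event has probability at least
$$c\,u^{-q\nu}\,u^{-(\nu+q-1)q(q-1)/2}\,u^{-\nu m}=c\,t^{-\nu-\gamma}.\qquad\square$$

**Proof of Theorem 1(ii) and Remark 1.** Let $b_i=\lfloor\log_2(1+\|\varepsilon_i\|)\rfloor$. A given vector $b$ has probability at most $C2^{-\nu\sum b_i}$. There are finitely many labelings, so it suffices to consider the event that $\hat H=H=\{1,\dots,h\}$ and $b_1\ge\dots\ge b_h$. On this event, $\|\hat{\mathcal B}_{MLTS}\|\le C2^{b_1}$.

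Let $a=a_1\ge\dots\ge a_q$ be the values of ranks $m+1,\dots,m+q$ among all the $b_i$, counted from the top. Comparing $H$ with the $h$ smallest errors gives
$$D(H)\le C2^{a_1+\dots+a_q}. \tag{8.1}$$

Fix a large constant $C_1$. If $b_1\le a+C_1$, then $\sum b_i\ge(m+1)(b_1-C_1)$. This case contributes a finite amount to every moment of order less than $\nu(m+1)$. Condition (3.1) implies $\gamma\le\nu m$, so $\kappa_0\le\nu(m+1)$. We may therefore assume that $b_1>a+C_1$.

Let $P=\{h-p+1,\dots,h\}$. Since $h-p\ge m$, we have $b_i\le a$ on $P$. Let $w_i$ be the residuals from the exact fit through $P$, and let $W$ have rows $w_1,\dots,w_{h-p}$. Then $\|w_i\|\le C2^{b_i}$ for $i\le h-p$, and $\|w_1\|\ge c2^{b_1}$. For $S\supset P$, column operations show that $D(S)$ is comparable to the largest $q\times q$ minor of the rows $w_i$, $i\in S\setminus P$. When $q=1$ this contradicts (8.1) for large $C_1$, which proves Remark 1.

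Now let $q\ge2$. Let $\sigma_1\ge\dots\ge\sigma_q$ be the base 2 logarithms of the singular values of $W$, rounded up. Put
$$\zeta=\sum_{j\ge2}\sigma_j^+,\qquad \tau=\sum_j\sigma_j^-,\qquad s=qa+\tau-b_1 .$$
We have $\sigma_1=b_1+O(1)$, $\sigma_1\ge0$ and $\sigma_j\le b_j+O(1)$. Also $\log_2D(H)=b_1+\zeta-\tau+O(1)$.

*Step 1: probability of a pattern $(b,\sigma)$.* Let $\Lambda=\operatorname{diag}(2^{\sigma_j})$ and let $\mathbb B$ be the unit ball. The rows of $W$ lie in $U\Lambda\mathbb B$ for some orthogonal $U$. Suppose that $\Omega$ is antisymmetric, with $|\Omega_{ij}|\le c2^{\sigma_j-\sigma_i}$ for $i<j$. Then $\Lambda^{-1}e^{-\Omega}\Lambda$ is bounded, so the rows also lie in $CO\Lambda\mathbb B$ for $O=Ue^{\Omega}$. These matrices $O$ have Haar measure at least $c\prod_{i<j}2^{\sigma_j-\sigma_i}$.

Given $b$ and $E_P$, the rows $w_i$ are independent. They have densities at most $C2^{-qb_i}$ on balls of radius $C2^{b_i}$. Integrating over $O$ gives
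$$P(\sigma\mid b)\le C\prod_{i<j\le q}2^{\sigma_i-\sigma_j}\ \prod_{i=1}^{h-p}\prod_{j=1}^q\min(1,2^{\sigma_j-b_i}). \tag{8.2}$$

We estimate this in two ways. First, the factors with $i<j$ in the double product cancel the first product, up to a constant. Those with $i\ge j$ are at most $2^{-\sigma_j^-}$, and there are at least $\beta$ of them for each $j$. So (8.2) is at most $C2^{-\beta\tau}$.

Second, the base 2 logarithm of the first product is at most $(q-1)\sigma_1+(q-3)\zeta+(q-1)\tau$. Each row $i\le q$ contributes at most $2^{\zeta-\tau-(q-1)b_i}$, and each other row at most $2^{-\tau}$.

The pattern therefore has probability at most $C2^{-\max(\Gamma_1,\Gamma_2)}$, where
$$\Gamma_1=\nu\sum_{i=1}^nb_i+\beta\tau,\qquad \Gamma_2=\Gamma_1+(q-1)\sum_{i=2}^qb_i-(2q-3)\zeta .$$

*Step 2: consequences of optimality.* From (8.1),
$$\zeta+\sum_j(a-a_j)\le s+O(1). \tag{8.3}$$
In particular $s$ is bounded below. We claim that
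$$b_{l+1}\ge(q-l)a-s-O(1)\qquad\text{for }1\le l\le q-1. \tag{8.4}$$

Suppose first that $b_l>a$. At most $m$ indices have $b_i>a$, so at least $l$ indices outside $H$ have $b_i\le a$. Exchange $1,\dots,l$ for $l$ such indices, and call the new set $S$. The new rows have norm at most $C2^a$. The remaining rows of $W$ form a matrix of norm at most $C2^{b_{l+1}}$, whose other singular values are dominated by those of $W$. Hence
$$\log_2D(S)\le la+b_{l+1}+\zeta+O(1),$$
and $D(H)\le CD(S)$ gives (8.4).

If $b_l\le a$, let $L$ be the last index in $H$ with $b_L>a$, so that $1\le L<l$. Applying (8.4) to $L$ gives $s\ge(q-L-1)a-O(1)$. Then (8.4) holds for $l$ because $b_{l+1}\ge0$.

*Step 3: summation.* Condition (3.1) implies $m\ge q-1$. The $m$ largest values of $b_i$ sum to at least $b_1+\dots+b_{q-1}+(m-q+1)a$. By (8.3), the next $q$ sum to at least $qa-s-O(1)$. Using (8.4), we get, up to $O(1)$,
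$$\sum_{i=1}^nb_i\ge b_1+ma+\frac{q(q-1)}2a-(q-1)s,\qquad \sum_{i=2}^qb_i\ge\frac{q(q-1)}2a-(q-1)s .$$
Together with $\zeta\le s+O(1)$, this yields
$$\Gamma_2\ge\nu b_1+\gamma qa+\beta\tau-\{(q-1)(\nu+q-1)+2q-3\}s-O(1).$$
By (3.1), the expression in braces is at most $\gamma$. Therefore
$$\Gamma_2\ge\nu b_1+\gamma(b_1-\tau)+\beta\tau-O(1).$$

If $\tau\le b_1$, this is at least $\kappa_0b_1-O(1)$. If $\tau>b_1$, then $\Gamma_1\ge\kappa_0b_1$. For $\omega<\kappa_0$, a pattern thus contributes at most $C2^{-(1-\omega/\kappa_0)\Gamma_1}$ to the moment of order $\omega$. These terms are summable, since $-\tau\le\sigma_j\le b_1+O(1)$. $\square$

**Proof of Theorem 2.** By regression equivariance, $\|T\|\ge1$ on some bounded set of positive Lebesgue measure. Multiplying this set by $t$ gives $P(\|T\|\ge t)\ge ct^{nq-nN}=ct^{-n\nu}$.

For (4.1), choose a unit vector $g$ such that $Xg$ has $p-1$ zero entries. Write $Xg=v_1+\dots+v_k$, where each $v_j$ has at most $L=\lceil(n-p+1)/k\rceil$ nonzero entries. Let $\mathcal Y$ be the set of matrices whose columns satisfy
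$$\|Y^{(j)}-v_j\|_\infty\le1/t\quad(j<k),\qquad\|Y^{(j)}\|_\infty\le1\quad(k\le j\le q).$$
Its volume is $2^{nq}t^{-n(k-1)}$.

For $j<k$, let the map $\mu_j$ multiply column $j$ by $t$. Let $\mu_k$ replace the first column by $t(Y^{(1)}+\dots+Y^{(k-1)}-Xg)$. Each map has Jacobian $t^n$. It sends $\mathcal Y$ to matrices with at most $L$ rows of size $O(t)$ and all other rows bounded. The joint error density at these matrices is at least $ct^{-NL}$.

By equivariance, $T(\mu_jY)$ has the column $tT^{(j)}(Y)$ for $j<k$. Likewise, $T(\mu_kY)$ has the column $t(\sum_{j<k}T^{(j)}(Y)-g)$. One of these $k$ vectors has norm at least $t/k$, and the same $j$ works on a fraction at least $1/k$ of $\mathcal Y$. Hence
$$P(\|T\|\ge t/k)\ge c\,t^{\,n-n(k-1)-NL}.\qquad\square$$

**Proof of Lemma 1.** Let $\mathcal S$ be the set of pairs $(\alpha,g)$ such that $Y\alpha+Xg=E'\alpha'$ for some $E'$ in the orbit of $Y$ and some $\alpha'$ with $\|\alpha'\|\Psi(E')\le1$. Then $B\in\mathcal C(Y)$ if and only if $\|B\alpha+g\|\le3C_0$ on $\mathcal S$.

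For a pair in $\mathcal S$, at least $p+q$ entries of $Y\alpha+Xg$ have absolute value at most 1. As $Y$ is generic, $\mathcal S$ is bounded. It also contains $(\alpha,0)$ for all small $\alpha$.

Choose $(\alpha_l,g_l)\in\mathcal S$, $l=1,\dots,q$, with $|\det(\alpha_1,\dots,\alpha_q)|$ at least half its supremum. Define $B$ by $B\alpha_l=-g_l$. For $(\alpha,g)\in\mathcal S$, Cramer's rule gives $\alpha=\sum t_l\alpha_l$ with $|t_l|\le2$. Then
$$(Y\alpha+Xg)-\sum_lt_l(Y\alpha_l+Xg_l)=X(B\alpha+g),$$
and (5.1) gives $\|B\alpha+g\|\le2C_0$. So $B$ is an interior point of $\mathcal C(Y)$, which is compact and convex.

We have $\mathcal C(YA+XG)=\mathcal C(Y)A+G$, so the centroid is equivariant. By continuity, rational $A$ and $G$ suffice in the definition of $\mathcal C(Y)$, and the centroid is measurable by Fubini's theorem. Finally, $T(E)\in\mathcal C(E)$ gives the stated bound. $\square$

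**Proof of Lemma 2.** There are finitely many choices of $R$ and $J(\cdot)$, so fix one. The rows outside $R$ contribute factors $r_i^{\nu\theta}$, which are integrable. Condition on these rows.

For $i\in R$, put $J=J(i)$ and $\Delta=|\det(X,E)_J|$. The frame condition confines $\varepsilon_i$ to the set
$$V=\{E_J^\top z:\ X_J^\top z=x_i,\ \|z\|_\infty\le1\}.$$
On the kernel of $X_J^\top$, the map $z\mapsto E_J^\top z$ has Jacobian $\Delta/\det(X_J^\top X_J)^{1/2}$. So $V$ has volume at most $C\Delta$. By Hölder's inequality,
$$\int_V\Big(\frac{(1+\|u\|)^N}{\Delta}\Big)^\theta f(u)\,du\le c_2\Big(\frac{\operatorname{vol}V}\Delta\Big)^\theta\Big(\int(1+\|u\|)^{-N}du\Big)^{1-\theta}\le C .$$
The rows in $R$ are independent, and the lemma follows. $\square$

**Proof of Lemma 3.** Continuity on orbits is clear. Since $\Phi\ge\prod r_i^\nu$ and $K\le\nu$, we have $\sum_i\log r_i\le(1-41\eta)n\log\Psi$. Thus $r_i\le\Psi$ for at least $41\eta n$ indices, which exceeds $p+q$ for large $n$.

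It remains to prove (5.1). Suppose that $v_j=E_j\alpha_j$ and $\sum_jv_j=Xg$, with $\|g\|=1$ and $\max_j\|\alpha_j\|\Psi(E_j)\le e^{-s_0}$. We derive a contradiction when $n$ is large and $s_0$ is large in terms of $X$ and the parameters. By homogeneity, this gives (5.1) with $C_0=e^{s_0}$.

Put $s_j=s_0+\log\Psi(E_j)$ and $\xi=\eta^4/p$. Then
$$\|\alpha_j\|\le e^{-s_j},\qquad\log\Phi(E_j)\le(1-41\eta)nKs_j,\qquad K/N\le\xi .$$

*Step 1: a common frame.* Let $\delta>0$ be small in terms of $\eta$, $\nu$ and $q$. Define
$$\rho_j(i)=\delta s_j\big(\lceil\log r_i(E_j)/(\delta s_j)\rceil+1\big).$$
Discard the indices with $\log r_i(E_j)>s_j/\delta$ for some $j$. There are at most $(q+1)\delta n$ of them. Group the others into cells according to the vector $(\rho_j(i))_j$. There are at most $(\delta^{-2}+2)^{q+1}$ cells.

In each cell with more than $p+q$ elements, choose $J$ to maximize $|\det(X,E_1)_J|$, and put $J(i)=J$ for the other indices $i$ of the cell. By Cramer's rule, these indices satisfy the frame condition. There is a constant $c_X>0$ such that, for any unit vector $g$, at most $p-1$ indices have $|x_i^\top g|<c_X$. Remove these as well, and call the resulting frame $R$.

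From now on, $\langle\cdot\rangle$ is the average over $R$, and the *weight* of a subset of $R$ is its proportion in $R$. Define
$$F_j(i)=N\rho_j(i)-\log|\det(X,E_j)_{J(i)}|.$$
For every $l$ in the cell of $i$, we have
$$r_l(E_j)\le e^{-\delta s_0}e^{\rho_j(i)},\qquad |v_j(l)|\le e^{-\delta s_0}e^{\rho_j(i)-s_j}. \tag{8.5}$$
We use the factor $e^{-\delta s_0}$ to absorb constants. In particular, the determinant in $F_j(i)$ is at most $e^{q\rho_j(i)}$. The definition of $\Phi$ gives $\langle F_j\rangle\le\{(1-41\eta)Kn/\#R+2N\delta\}s_j$. So for small $\delta$ and large $n$,
$$F_j\ge\nu\rho_j\ge0,\qquad\langle F_j\rangle\le(1-40\eta)Ks_j. \tag{8.6}$$

Let $*$ be an index for which $s_j$ is smallest, and put $\lambda=\rho_*$. Then $\langle\lambda\rangle\le s_*$. The ratio of $\det(X,E_j)_J$ to $\det(X,E_*)_J$ does not depend on $J$. Hence there are constants $d_j$ with
$$\varphi_j:=(F_j-F_*)/N=\rho_j-\lambda-d_j. \tag{8.7}$$
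Put $u_j=s_j-d_j$. Let $t_0=\min_j(u_j-\eta s_j)$, attained at $j=\circ$. Define
$$\mathcal L=\{i\in R:\lambda(i)\le t_0\},\qquad O_j=\{i\in\mathcal L:\varphi_j(i)\ge\eta^2s_j\}.$$
Since $\varphi_j\le F_j/N$, each $O_j$ has weight at most $\xi/\eta^2=\eta^2/p$.

*Step 2: blocks.* For $i\in R$, let $M_i=\max_j|v_j(i)|$, so that $M_i\ge c_X/(q+1)$. Choose a small $\theta\le c_X/(q+1)$ such that none of the numbers $|v_j(i)|$ and $|v_j(i)|/M_i$ lies in $(\theta^{q+3},\theta)$. By the pigeonhole principle, $\theta$ can be bounded below in terms of $X$ and $q$.

For large $s_0$, (8.5) shows that $|v_j(i)|\ge\theta^2$ implies $\rho_j(i)\ge s_j$. If also $i\in\mathcal L$, then (8.7) gives
$$F_j(i)/N\ge\varphi_j(i)\ge u_j-\lambda(i)\ge\eta s_j,\qquad\text{and so }i\in O_j. \tag{8.8}$$

Assume for now that $\mathcal L$ has weight greater than $2\eta$. Let $Q$ consist of the $\lceil\eta\,\#R\rceil$ elements of $\mathcal L$ with the smallest $\lambda$. Assign each $i\in\mathcal L\setminus Q$ to the block $B_j$, where $j$ is the first index with $|v_j(i)|\ge\theta M_i$. Then (8.8) holds on $B_j$. Let $w_j\le\eta^2$ be the weight of $B_j$. For a nonempty block, let $\lambda_j$ be the mean of $\lambda$ on it, and put
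$$z_j=u_j-\lambda_j\ge\eta s_j.$$

A random $p$-subset of $Q\setminus O_\circ$ meets a given $O_j$ with probability at most $2\eta$. So there is such a subset $P$ for which the blocks $B_j$ with $P\cap O_j\ne\emptyset$ have total weight at most $2\eta$. Let $\mathcal A_1$ index the remaining nonempty blocks. By (8.8) and the choice of $\theta$,
$$|v_a(l)|\le\theta^{q+3}\qquad\text{for }a\in\mathcal A_1,\ l\in P.$$

*Step 3: a determinant inequality.* Let $\mathcal A\subset\mathcal A_1$ have $k\ge1$ elements. Choose $i_a\in B_a$ for $a\in\mathcal A$, and put $I=P\cup\{i_a:a\in\mathcal A\}$. Let $V$ be the matrix with columns $v_a$, $a\in\mathcal A$.

Take the Schur complement of $X_P$ in $(X,V)_I$, and divide row $i_a$ by $M_{i_a}$. Up to an error $O(\theta^{q+2})$, the result is triangular. Its entries are at most 1, and its diagonal entries at least $\theta$, in absolute value. As $k\le q+1$ and $\theta$ is small, we conclude that $|\det(X,V)_I|\ge c$.

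Fix $j$, and write $V=E_jZ+XG$. Let $v=\det(Z^\top Z)^{1/2}$. Orthonormalizing the columns of $Z$ and expanding the determinant gives
$$c\le Cv\prod_{l\in I'}r_l(E_j)$$
for some $I'\subset I$ with $k$ elements. In particular, $Z$ has rank $k\le q$. Let $Z'$ be an orthonormal basis of the orthogonal complement of its range. Then
$$v\,|\det(X,E_j)_{J(i)}|=|\det(X,V,E_jZ')_{J(i)}|.$$
Bounding the right side by (8.5), we obtain for all $i\in R$
$$F_j(i)\ge(\nu+k)\rho_j(i)+\sum_{a\in\mathcal A}(s_a-\rho_a(i))-\sum_{l\in I'}\rho_j(l).$$

Now substitute (8.7). We have $\varphi_j-\varphi_a\ge-F_a/N$. Also $\sum_{l\in I'}\lambda(l)\le\sum_a\lambda(i_a)$, because $P\subset Q$. This gives
$$F_j(i)\ge\nu\rho_j(i)+\sum_{a\in\mathcal A}\Big(u_a-\lambda(i_a)-\frac{F_a(i)}N-\varphi_j^+(i_a)\Big)-k\max_{P}\varphi_j^+. \tag{8.9}$$
By (8.6), this holds for $\mathcal A=\emptyset$ as well.

*Step 4: averaging.* Apply (8.9) with $j=*$ and $\mathcal A=\mathcal A_1$, noting that $\varphi_*=0$. Average over $i$ and over the choices of the $i_a$. Since $\xi s_a\le z_a/2$, we find
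$$\sum_{a\in\mathcal A_1}z_a\le2Ks_*,\qquad\#\mathcal A_1\le2K/\eta .$$

From now on, let $\mathcal A=\{a\in\mathcal A_1:w_a\ge\eta^2/(2K)\}$. The blocks lost in this step have total weight at most $\eta$. If $\mathcal L$ has weight at most $2\eta$, we simply take $\mathcal A=\emptyset$. Let $w_0$ be the weight of $R\setminus\mathcal L$. In either case,
$$\bar w:=w_0+\sum_{a\in\mathcal A}w_a\ge1-5\eta,\qquad S:=\sum_{a\in\mathcal A}z_a\le2Ks_* .$$

Let $j\in\mathcal A$. On $B_j$, (8.8) gives $\langle F_j1_{B_j}\rangle\ge Nw_jz_j$. On the complement of $B_j$ we use (8.9), averaged over the $i_a$, and $\nu\ge K$. The error terms satisfy
$$\sum_{a\in\mathcal A}\frac{\langle\varphi_j^+1_{B_a}\rangle}{w_a}\le\frac{2K}{\eta^2}\,\xi s_j,\qquad k\max_P\varphi_j^+\le2\eta Ks_j,\qquad w_jS+\sum_{a\in\mathcal A}\frac{\langle F_a\rangle}N\le\Big(\eta^2+\frac\xi\eta\Big)S .$$
On $B_j$ we have $\lambda+d_j\le s_j$, and everywhere $\varphi_j\ge-F_*/N$. Therefore
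$$\langle\rho_j1_{R\setminus B_j}\rangle\ge\langle\lambda\rangle+d_j-(\eta^2+\xi)s_j .$$
Altogether the errors are at most $3\eta Ks_j$, so that
$$\langle F_j\rangle\ge S+Nw_jz_j+K(\langle\lambda\rangle+d_j)-3\eta Ks_j.$$
Comparing with (8.6) gives
$$S+Nw_jz_j+37\eta Ks_j\le K(z_j+\lambda_j-\langle\lambda\rangle)\qquad(j\in\mathcal A). \tag{8.10}$$
The same argument applies to $j=\circ$, with (8.9) used on all of $R$. As $u_\circ=t_0+\eta s_\circ$, it gives
$$S+36\eta Ks_\circ\le K(t_0-\langle\lambda\rangle). \tag{8.11}$$
Finally, since $\lambda\ge0$, and $\lambda>t_0$ outside $\mathcal L$,
$$w_0t_0+\sum_{j\in\mathcal A}w_j\lambda_j\le\langle\lambda\rangle. \tag{8.12}$$

*Step 5: the contradiction.* Suppose first that $N\le(q+1)^2$, so that $K^2\le4N$. Multiply (8.10) by $w_j$ and (8.11) by $w_0$, and add. Using (8.12), we obtain
$$\sum_{j\in\mathcal A}(1-Kw_j+Nw_j^2)z_j\le(1-\bar w)(S+K\langle\lambda\rangle)-36\bar w\eta Ks_*\le(15-36\bar w)\eta Ks_*<0 .$$
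But each term on the left is nonnegative.

Suppose next that $N>(q+1)^2$. Then $N\le2\nu$, and (8.6) gives $\langle\rho_j\rangle\le2\xi s_j$. Averaging (8.7) shows that $|d_j|\le3\xi s_j$. Hence $z_j\le2s_j$ and $t_0\ge\eta s_*$. By (8.12), the blocks with indices in
$$\mathcal A'=\{j\in\mathcal A:\lambda_j\le\eta s_*\}$$
have total weight at least $\bar w-2\xi/\eta\ge1-6\eta$. For $j\in\mathcal A'$, (8.10) implies
$$S/z_j+Nw_j\le(1-18\eta)K .$$
Average this over the $k'$ elements of $\mathcal A'$. The inequality between the arithmetic and harmonic means gives
$$k'+(1-6\eta)N/k'\le(1-18\eta)K.$$
But $1\le k'\le q+1<\sqrt N$ implies $k'+N/k'\ge K$, which is again a contradiction. $\square$

**Proof of Theorem 3.** For (i), put $L=\lceil(n-p+1)/(q+1)\rceil$, and let $\Psi$ be the $L$th largest of the $r_i$. Since $n\ge p+q$, we have $n-L+1\ge p+q$.

In (5.1), each vector $E_j\alpha_j$ has at most $L-1$ entries exceeding $\|\alpha_j\|\Psi(E_j)$ in absolute value. As $(q+1)(L-1)\le n-p$, there are $p$ indices with
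$$|x_i^\top g|\le(q+1)\max_j\|\alpha_j\|\Psi(E_j).$$
The corresponding rows of $X$ are independent, so (5.1) holds. Lemma 1 and the bound $P(\Psi(E)>t)\le Ct^{-\nu L}$ prove (i).

For (ii), Lemmas 1 and 3 give $\|T\|\le C\,\Phi(E)^{1/((1-41\eta)nK)}$. By Lemma 2, all moments of order less than $(1-41\eta)nK$ are finite. $\square$

**Proof of Corollary 1.** For the upper bound, use $\kappa_n^*\le n\nu$ and (4.1) with $k=\min(\lceil\sqrt N\rceil,q+1)$.

By Theorem 3(ii), the ratio of $\liminf\kappa_n^*/n$ to $K$ tends to 1 as $q\to\infty$, uniformly in $\nu$. For bounded $q$, Theorem 3(i) shows that this ratio is at least $\nu/\{(q+1)K\}$. That quantity is at least $1/(q+1)$, and it tends to 1 as $\nu\to\infty$.

The last assertion follows from Theorem 3(i) and from (4.1) with $k=q+1$. $\square$

## References

Agulló, J., Croux, C., and Van Aelst, S. (2002), "The Multivariate Least Trimmed Squares Estimator," Research Report 0224, Department of Applied Economics, K.U. Leuven.

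Chen, Z., and Cherapanamjeri, Y. (2023), "Statistical Barriers to Affine-equivariant Estimation," arXiv:2310.10758.

Donoho, D.L., and Gasko, M. (1992), "Breakdown Properties of Location Estimates Based on Halfspace Depth and Projected Outlyingness," *The Annals of Statistics*, 20, 1803–1827.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990), "Tail Behavior of Regression Estimators and Their Breakdown Points," *Econometrica*, 58, 1195–1214.

Jurečková, J. (1981), "Tail-Behavior of Location Estimators," *The Annals of Statistics*, 9, 578–585.

Lopuhaä, H.P., and Rousseeuw, P.J. (1991), "Breakdown Points of Affine Equivariant Estimators of Multivariate Location and Covariance Matrices," *The Annals of Statistics*, 19, 229–248.

Rousseeuw, P.J., and Leroy, A.M. (1987), *Robust Regression and Outlier Detection*, Wiley, New York.

Zuo, Y. (2003), "Finite Sample Tail Behavior of Multivariate Location Estimators," *Journal of Multivariate Analysis*, 85, 91–105.
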